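# On the power of two scenarios per node in multistage discrete stochastic programs with metric switching costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a multistage stochastic program in which one of $K\ge3$ allocations is held at each stage, subject to constraints driven by exogenous information. The stage cost is a nonnegative operating cost plus the distance, in a fixed metric, between successive allocations. We ask how far the *sample average approximation* (SAA) with $N$ scenarios per node can underestimate the expected recourse cost when the number of stages is arbitrary. For $N=1$, the true cost is known to exceed the expected SAA cost by a factor of order $(\ln K)^2$ on some instances. We prove that for every $N\ge2$, with independent sampling and exact constraints, the worst factor is $2\log_N\ln K+O(1)$. For $N\ge\ln K$, it is $1+\Theta(\sqrt{(\ln K)/N})$. With common random numbers, the factor can be as large as $(\log_2K)/(4N)$. In that case we still bound the bias, relative to the largest expected recourse cost, uniformly in the number of stages, with an extra logarithm of the aspect ratio of the metric. We also treat stage-dependent metrics and simulated constraints, assuming sub-Gaussian noise and a known feasible fallback. For a staffing problem with final-stage constraints and monotone adjustment prices, none of the resulting sample sizes per node depends on the number of forecast updates.

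**Keywords** Sample average approximation · multistage stochastic program · nested sampling · switching costs · metrical task systems · staffing optimization

## 1 Introduction

### 1.1 Motivation and Problem Formulation

Ta et al. (2021) study discrete allocations, such as the staffing of a call center, that can be revised at a cost whenever the demand forecast is updated. They prove convergence of a nested sampling approximation. Their bound for $T$ stages is informative only if the sample sizes per node grow with $T$. But $T$ is often a modeling choice, since the same two weeks can be divided into three forecast updates or three hundred. This raises a question. If the number of scenarios per node is held fixed, say at two, how wrong can the approximation become as stages are added?

The problem has the form

$$
(\mathbf{P0})\quad
\begin{cases}
\displaystyle\min_{x\in X^1}\ f(x)=f^1(x)+C^1(x),\\[2pt]
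\displaystyle Q^t(x,\xi^t)=\min_{y\in Y^t(\xi^t)}\big\{f^t(x,y,\xi^t)+C^t(y,\xi^t)\big\},&t=2,\dots,T,\\[2pt]
C^t(y,\xi^t)=\mathbb E\big[Q^{t+1}(y,\xi^{t+1})\mid\xi^t\big],&t=1,\dots,T-1,
\end{cases}
$$

with $C^T\equiv0$. Decisions belong to a set $X$ of $K$ points, and $X^1\subseteq X$ is a known nonempty set. The variable $\xi^t$ contains all information revealed up to stage $t$, and $\xi^1$ is constant. The information is not affected by the decisions, but may have any dependence across stages. The feasible sets are

$$
Y^t(\xi^t)=\big\{y\in X:\ g^t(y,\xi^t):=\mathbb E_w[G^t(y,\xi^t,w)]\ge0\big\}.
$$

In this model, the previous decision does not appear in the constraints. It enters only through the cost of changing it. We exploit this feature for costs of the form

$$
f^t(x,y,\xi^t)=d^t(x,y)+\ell^t(y,\xi^t),\tag{1}
$$

where $d^t$ is a metric and $\ell^t\ge0$ is an operating cost. The triangle inequality says that making a change in two steps, at the same prices, is never cheaper than making it at once. Section 6 shows that the asymmetric staffing costs of Ta et al. can be put in this form.

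### 1.2 The Sampled Problem

The SAA is defined on a random tree. The root, at stage 1, has $N_1$ children, and each node at stages $2,\dots,T-1$ has $N$ children. Each node $u$ carries a scenario $\xi_u$. Under *independent sampling*, given the tree up to stage $t$, the scenarios at stage $t+1$ are drawn independently from the conditional laws determined by their parents. We use this scheme everywhere except in Section 4.

For a node $u$ at stage $t$, write $Y_u$, $\ell_u$, $Q_u$ and $C_u$ for the corresponding objects of (P0) evaluated at $\xi_u$. The SAA recursion is

$$
(\mathbf{P1})\quad
\hat Q_u(x)=\min_{y\in Y_u}\big\{f^t(x,y,\xi_u)+\hat C_u(y)\big\},
$$

where $\hat C_u$ is the average of $\hat Q_v$ over the children $v$ of $u$, and $\hat C_u=0$ at stage $T$. We write $\hat C^1$ for $\hat C_u$ at the root and minimize $\hat f=f^1+\hat C^1$. The feasible sets are taken as known until Section 5, where they are estimated by inner replications.

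Each branch has the law of the true information process. Applying a true optimal policy on the tree therefore gives the familiar inequality

$$
\mathbb E\,\hat C^1(x)\le C^1(x)\tag{2}
$$

(Mak et al., 1999; Shapiro, 2003). The left side does not depend on $N_1$, so the gap in (2) is the error that remains however many scenarios are drawn at the root.

Let $\rho(K,N)$ be the smallest $\rho\le\infty$ such that

$$
C^1(x)\le\rho\ \mathbb E\,\hat C^1(x)
$$

for every $T$, every instance on $K$ points with costs (1) and a fixed metric $d^t=d$, and every $x\in X$.

### 1.3 Connection with Related Literature

For two-stage discrete problems, the required sample size is logarithmic in $K$ (Kleywegt et al., 2002). Wang and Ahmed (2008) treat constraints in expectation by relaxing and tightening them, a device that we also use.

The general multistage estimates deteriorate with the horizon. Shapiro (2006) bounds the sample sizes needed under conditional sampling. Reaiche (2016) shows that a further factor growing with $T$ is unavoidable for some problems. The branching numbers of Kearns et al. (2002) and Swamy and Shmoys (2012) also grow with the horizon. The bound (51) of Ta et al. (2021) contains, for equal branching, terms of the form $\exp(-bN+(t-2)\ln N)$ for all $t\le T$. More recent work includes limit theorems for sampled dynamic programs (Milz and Shapiro, 2025) and confidence bounds for random trees (Pflug and Pichler, 2026).

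The closest horizon-free result that we know is that of Jin et al. (2024). For optimal stopping with independent bounded rewards, they show that a near-optimal policy can be learned from a number of samples per stage that does not depend on the horizon. We study the bias and the first-stage decision, but allow any number of switches and arbitrary dependence across stages.

With a fixed metric, (P0) is a stochastic *metrical task system* (Borodin et al., 1992). When $N=1$, each stage-2 node sees its entire future, so $\rho(K,1)$ compares an online decision maker with a clairvoyant one. The best randomized competitive ratio for this comparison is $O((\ln K)^2)$ (Bubeck et al., 2021). The random instances of Bubeck et al. (2023) give

$$
\rho(K,1)=\Omega\big((\ln K)^2\big).\tag{3}
$$

We are not aware of earlier work on $\rho(K,N)$ for $N\ge2$. Our proofs do not use these competitive bounds.

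### 1.4 Results

Our main result, Theorem 1, states that for all $K\ge3$ and $N\ge2$,

$$
\rho(K,N)=2\log_N\ln K+O(1),
$$

with an absolute constant in the remainder. A second scenario per node thus reduces the worst case from (3) to about $2\log_2\ln K$. The effect resembles the power of two choices in load balancing (Azar et al., 1999), although the mechanism is different.

The theorem also describes the finer behavior. For $N\ge\ln K$, the excess $\rho(K,N)-1$ is of exact order $\sqrt{(\ln K)/N}$. When $N^k\ll\ln K\ll N^{k+1}$, the ratio approaches the odd integer $2k+1$. Informally, a node sees $N^j$ scenarios $j$ stages ahead, and it can overfit them only while $N^j$ is below $\ln K$. Each stage of such foresight adds 2 to the worst ratio.

Sections 2 and 3 prove these statements. Section 4 shows that the double logarithm is lost under common random numbers, but that a horizon-free bound survives. Section 5 adds simulated constraints and gives sample sizes for the first-stage decision. Section 6 applies the results to staffing, and Section 7 concludes.

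## 2 Upper bounds on the bias of the SAA

All scenario spaces are Polish and all data are Borel measurable.

**Assumption 1** *The set $X$ has $K\ge3$ points and every set $Y^t(\xi^t)$ is nonempty. The costs have the form (1), with deterministic metrics $d^t$ and bounded functions $\ell^t\ge0$.*

**Assumption 2** *The metrics $d^t$ are all equal to one metric $d$.*

We use the notation

$$
a=\sqrt{\frac{\ln K}{N}},\qquad a_k=\sqrt{\frac{\ln K}{N^{k+1}}},\qquad
\Delta^t=\max_{x,y}\,(d^{t+1}-d^t)(x,y),\qquad \Delta=\sum_{t=2}^{T-1}\Delta^t .
$$

Note that $\Delta^t\ge0$, and that $\Delta=0$ under Assumption 2. We will also need Khintchine's inequality (Szarek, 1976): a sum $S$ of $n$ independent fair signs satisfies

$$
\mathbb E|S|\ge\sqrt{n/2}.\tag{4}
$$

The next example shows that some structure on the costs is needed.

*Example 1* Let $X=\{0,1,2\}$, $Y^t=X$ for $t<T$, and $Y^T=\{0\}$. At each stage $t\ge2$, an independent fair coin marks one of the points 1 and 2. Moving from the marked point to 0 costs 1, and everything else is free. Then $C^1(1)=2^{-(T-1)}$.

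Put $Z_u=\min\{\hat C_u(1),\hat C_u(2)\}$ before stage $T$, and $Z_u=1$ at stage $T$. Then $\hat Q_u(y)=Z_u\,\mathbb I[y\text{ is marked at }u]$, and $Z_u$ is independent of the coin at $u$. Choosing the point marked less often among the children $v$ of a nonroot node $u$, and using (4), gives

$$
\mathbb EZ_u\le\tfrac12\big(1-(2N)^{-1/2}\big)\,\mathbb EZ_v .
$$

Hence $C^1(1)\ge e^{(T-2)/\sqrt{2N}}\,\mathbb E\hat C^1(1)$. A bounded ratio requires $N$ to be at least of order $T^2$. ■

We first treat large $N$. The following lemma charges each alternative in proportion to its own range, in the spirit of the multi-scale regret bounds of Bubeck et al. (2019).

**Lemma 1** *Let $(s_y)$ be a random vector with at most $K$ coordinates, with $0\le s_y\le b_y$ and means $\mu_y$. If $(\bar s_y)$ is the average of $N$ independent copies, then*

$$
\mathbb E\min_y\bar s_y\ \ge\ \min_y\,(\mu_y-4ab_y).
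$$

*Proof* Let $m=\min_y(\mu_y-2ab_y)$. The claim is trivial if $m\le0$, so suppose $m>0$. For $0<r<1$, the number $\tau_y=\mu_y-(1-r)m$ is at least $2ab_y$ and at least $r\mu_y$. The multiplicative Chernoff bound gives

$$
\mathbb P[\bar s_y\le(1-r)m]\le\exp\Big(-\frac{N\tau_y^2}{2\mu_yb_y}\Big)\le e^{-Nar}.
$$

A union bound and integration over $r$ yield

$$
\mathbb E\min_y\bar s_y\ge m\Big(1-\int_0^\infty\min\{1,Ke^{-Nar}\}\,dr\Big)
=m\Big(1-\frac{1+\ln K}{Na}\Big)\ge(1-2a)m .
$$

For the $y$ that attains $m$, we have $m\le b_y$, so $(1-2a)m\ge\mu_y-4ab_y$. □

**Proposition 1** *Under Assumption 1, for all $x\in X$,*

$$
0\le C^1(x)-\mathbb E\hat C^1(x)\le8a\,\big(C^1(x)+\Delta\big).
$$

*Proof* The first inequality is (2). For the second we may assume $8a<1$. By the triangle inequality, $\hat Q_v$ is 1-Lipschitz for $d^t$ at every node $v$ of stage $t$.

Fix a node $u$ at a stage $2\le t<T$, condition on $\xi_u$, and fix $x$. For $y\in Y_u$, put $c_y=f^t(x,y,\xi_u)$. Each child $v$ of $u$ provides an independent copy of the vector

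$$
s_y=c_y+\hat Q_v(y)-\hat Q_v(x)+\Delta^t .\tag{5}
$$

Since $|\hat Q_v(y)-\hat Q_v(x)|\le d^{t+1}(x,y)\le c_y+\Delta^t$, we have $0\le s_y\le 2(c_y+\Delta^t)$. Moreover,

$$
\hat Q_u(x)=\min_{y\in Y_u}\bar s_y+\hat C_u(x)-\Delta^t .
$$

Lemma 1 therefore gives

$$
\mathbb E[\hat Q_u(x)\mid\xi_u]\ge\min_{y\in Y_u}\Big\{(1-8a)c_y+\mathbb E[\hat C_u(y)\mid\xi_u]\Big\}-8a\Delta^t .\tag{6}
$$

At stage $T$ we have $\hat Q_u=Q_u\ge0$. Backward induction with (6) now shows that

$$
\mathbb E[\hat Q_u\mid\xi_u]\ge(1-8a)Q_u-8a\sum_{s=t}^{T-1}\Delta^s .
$$

Taking expectations at stage 2 completes the proof. □

Proposition 1 says nothing when $N<\ln K$. In that range we must use the averaging that takes place over several generations of the tree.

Under Assumption 2, let $\|\phi\|=\max_{x\ne y}|\phi(x)-\phi(y)|/d(x,y)$. Then $\|Q^t\|\le1$ and $\|C^t\|\le1$ in every scenario. Define the *reduced cost* $e^t=Q^t-C^t$. It satisfies

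$$
e^t\ge0,\qquad e^t(y,\xi^t)\le\ell^t(y,\xi^t)\ \text{ for }y\in Y^t(\xi^t),\qquad
\sum_{t=2}^T\mathbb E\,e^t(x,\xi^t)=C^1(x).\tag{7}
$$

The first property follows from $d(x,y)+C^t(y)\ge C^t(x)$. The second holds because a feasible $y$ can be kept. The third is a telescoping sum.

Thus the reduced costs accumulated along the tree at a fixed $x$ form an unbiased estimator of $C^1(x)$. If the corresponding estimator at every node were $L$-Lipschitz, dividing it by $L$ would give a lower bound on the SAA value. Over a long horizon this fails at some nodes, and a union bound would bring back $T$. We instead drop the reduced cost at those nodes and reweight it elsewhere, which keeps the estimator exactly unbiased.

**Proposition 2** *Let $\lambda=(K^2+1)/(K^2-1)$. For $K\ge3$, $N\ge2$ and every integer $k\ge0$,*

$$
\rho(K,N)\le L:=\lambda\,(2k+1+10a_k).
$$

*Proof* For the nonroot nodes, we define weights $\theta_u$ and functions $W_u:X\to\mathbb R$ backward from stage $T$. Let $\bar W_u$ be the average of $W_v$ over the children of $u$, with $\bar W_u=0$ at stage $T$. With $e_u=Q_u-C_u$, set

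$$
\mathcal G_u=\{\|\bar W_u-C_u\|\le L-\lambda\},\qquad
\theta_u=\frac{\mathbb I[\mathcal G_u]}{\mathbb P[\mathcal G_u\mid\xi_u]},\qquad
W_u=\theta_ue_u+\bar W_u .
$$

These objects depend only on the subtree rooted at $u$, and $\mathbb E[\theta_u\mid\xi_u]=1$. We prove by backward induction that

$$
\mathbb P[\mathcal G_u\mid\xi_u]\ge1-K^{-2}\qquad\text{and}\qquad\|W_u\|\le L .\tag{8}
$$

In particular, the weights are well defined.

At any node $v$ where the first part of (8) holds, either $\theta_v=0$ or $1\le\theta_v\le(1-K^{-2})^{-1}\le\lambda$. The function

$$
F_v=\theta_ve_v+C_v=\theta_vQ_v+(1-\theta_v)C_v
$$

then satisfies

$$
\|F_v\|\le\theta_v+|1-\theta_v|\le\lambda,\qquad \mathbb E[F_v\mid\xi_v]=Q_v .\tag{9}
$$

Suppose that (8) holds at all descendants of $u$, and condition on $\xi_u$. Let $V_j$ be the set of its $N^j$ descendants $j$ stages later, and let $\pi(v)$ denote the parent of $v$. We have $\bar W_u=\sum_jN^{-j}\sum_{v\in V_j}\theta_ve_v$. Since $C^T=0$, telescoping gives the finite decomposition

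$$
\bar W_u-C_u=\sum_{j\ge1}D_j,\qquad D_j=N^{-j}\sum_{v\in V_j}\big(F_v-C_{\pi(v)}\big).
$$

By (9), the first $k$ terms have total seminorm at most $2\lambda k$.

For the remaining terms, fix $x\ne y$ and put $Z_j=(D_j(x)-D_j(y))/d(x,y)$. Given the tree up to the stage of $V_{j-1}$, the functions $F_v$, $v\in V_j$, are independent and have means $C_{\pi(v)}$. Hoeffding's lemma (Hoeffding, 1963) and (9) give $\mathbb Ee^{sZ_j}\le e^{s^2\sigma_j^2/2}$ for all $s$, where $\sigma_j=\lambda N^{-j/2}$. By Hölder's inequality, $\sum_{j>k}Z_j$ satisfies the same bound with parameter

$$
\sigma=\sum_{j>k}\sigma_j\le\frac{\lambda N^{-(k+1)/2}}{1-2^{-1/2}} .
$$

This sum therefore exceeds $\sigma\sqrt{8\ln K}$ with probability at most $K^{-4}$, and $\sigma\sqrt{8\ln K}\le10\lambda a_k$. A union bound over the ordered pairs $(x,y)$ proves the first part of (8).

On $\mathcal G_u$, we have $W_u=F_u+(\bar W_u-C_u)$, so $\|W_u\|\le L$. Outside $\mathcal G_u$, the function $W_u=\bar W_u$ is an average of $L$-Lipschitz functions. This completes the proof of (8).

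Next, $W_u\le L\hat Q_u$ at every nonroot node. Indeed, suppose this holds at the children of $u$. For any $x\in X$ and $y\in Y_u$, (7), (8) and $\theta_u\le L$ give

$$
W_u(x)\le L\,d(x,y)+\theta_ue_u(y)+\bar W_u(y)\le L\big(d(x,y)+\ell_u(y)+\hat C_u(y)\big),
$$

and we minimize over $y$.

Finally, let $u$ be a stage-2 node. Since all weights have conditional mean one, (7) gives $\mathbb EW_u(x)=C^1(x)$. Hence $C^1(x)\le L\,\mathbb E\hat Q_u(x)=L\,\mathbb E\hat C^1(x)$. □

## 3 The worst-case ratio

The lower bounds use the *star metric*. It has a center $o$ and $K-1$ tips, at distance 1 from $o$ and at distance 2 from each other. All operating costs are zero, and the feasible sets are independent across stages.

**Lemma 2** *Let $N\ge2$, $k\ge1$ and $r\ge0$ be integers. If $\log_2K\ge(3r+7)N^k$, then*

$$
\rho(K,N)\ge2k+1-3\cdot2^{-r}.
$$

*Proof* Let $n=2^m$ be the largest power of two not exceeding $K-1$, so that $m\ge\log_2K-1$. Take $T=k+2$, and let $Y^2$ be a fixed set of $n$ tips. For $j=1,\dots,k$, let $Y^{2+j}$ be an independent uniformly distributed subset of $Y^2$ of size $q_jn$. Whichever tip is held, it becomes infeasible at stage $2+j$ with probability $1-q_j$. Thus

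$$
C^1(o)=2k+1-2\sum_{j=1}^kq_j .\tag{10}
$$

Below a stage-2 node there are $n_j=N^j$ independent copies of $Y^{2+j}$. Let $Z$ count the tips that belong to all these sets, over all $j$. The membership indicators of two tips are negatively correlated, because

$$
\frac{q_jn\,(q_jn-1)}{n(n-1)}\le q_j^2 .
$$

So $\operatorname{Var}Z\le\mu:=\mathbb EZ$, and $\mathbb P[Z=0]\le1/\mu$ by Chebyshev's inequality. The SAA cost from $o$ is 1 if $Z>0$, and it never exceeds $2k+1$. Consequently,

$$
\mathbb E\hat C^1(o)\le1+\frac{2k}{\mu},\qquad \mu=n\prod_{j=1}^kq_j^{n_j}.\tag{11}
$$

Choose $q_j=2^{-(r+1+k-j)}$. The sizes $q_jn$ are positive integers because $m\ge(3r+6)N^k$. We have $\sum_jq_j\le2^{-r}$ and

$$
\log_2(n/\mu)\le N^k\sum_{i\ge0}(r+1+i)2^{-i}=(2r+4)N^k .
$$

Hence $\mu\ge2^{(r+2)N^k}\ge2^r\,2k(2k+1)$. By (10) and (11), the ratio is at least

$$
2k+1-2^{1-r}-(2k+1)\frac{2k}{\mu}\ \ge\ 2k+1-3\cdot2^{-r}.\qquad\square
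$$

**Lemma 3** *If $K\ge3$ and $N\ge\ln K$, then $\rho(K,N)\ge1+a/10$.*

*Proof* Take $T=3$, and let $Y^2$ consist of $n=\lfloor(K-1)/2\rfloor$ disjoint pairs of tips. Let $Y^3$ contain one tip from each pair, selected by independent fair coins. Then

$$
C^1(o)=2,\qquad \mathbb E\hat C^1(o)=2-N^{-1}\,\mathbb E\max_{i\le n}|S_i|,
$$

where the $S_i$ are independent sums of $N$ fair signs.

Put $m=\min\{N,1+\lfloor\log_2n\rfloor\}$, so that $m\ge(\ln K)/2$. Split each sum into $m$ blocks of length at least $N/(2m)$, and give a random sign to any block sum equal to zero. The signs of the block sums are fair, independent, and independent of their absolute values.

For each $i$, all $m$ signs agree with probability $2^{1-m}\ge1/n$. So this happens for some $i$ with probability at least $1-1/e$. Applying (4) to the blocks of the first such sum gives

$$
\mathbb E\max_i|S_i|\ge(1-1/e)\,m\sqrt{N/(4m)}\ge\tfrac15\sqrt{N\ln K}.
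$$

The ratio is therefore at least $2/(2-a/5)\ge1+a/10$. □

We can now state the main result.

**Theorem 1** *Let $K\ge3$ and $N\ge2$. Under independent sampling, the worst-case ratio over all horizons and all instances satisfying Assumptions 1 and 2 has the following properties.*

*(a) It satisfies*

$$
2\log_N\ln K-9\ \le\ \rho(K,N)\ \le\ 2\log_N\ln K+18 .
$$

*(b) If $N\ge\ln K$, then*

$$
\frac1{10}\sqrt{\frac{\ln K}{N}}\ \le\ \rho(K,N)-1\ \le\ 17\sqrt{\frac{\ln K}{N}} .
$$

*(c) If $K$, $N$ and an integer $k\ge0$ vary so that $(\ln K)/N^k\to\infty$ and $(\ln K)/N^{k+1}\to0$, then $\rho(K,N)-(2k+1)\to0$.*

*Proof* We first show that

$$
\rho(K,N)\le2k+1+17a_k\qquad\text{for }k=\lfloor\log_N\ln K\rfloor .\tag{12}
$$

For this $k$ we have $a_k<1$.

Suppose $k=0$. If $a\le1/16$, Proposition 1 gives $\rho\le(1-8a)^{-1}\le1+16a$. If $a>1/16$, Proposition 2 gives $\rho\le\frac54(1+10a)\le1+17a$.

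Suppose $k\ge1$. Then $K\ge8$, $2k\le N^k\le\ln K$, and $a_k\ge N^{-1/2}\ge(\ln K)^{-1/2}$. Thus

$$
(\lambda-1)(2k+1+10a_k)\le\frac{2(\ln K+11)}{K^2-1}\le(\ln K)^{-1/2}\le a_k ,
$$

and (12) follows from Proposition 2. The upper bounds in all three parts follow from (12).

For the lower bound in (a), take

$$
k=\big\lfloor\log_N\big((\log_2K)/7\big)\big\rfloor>\log_N\ln K-3.3 .
$$

Then $\rho\ge2k-2$, by Lemma 2 with $r=0$ if $k\ge1$, and by $\rho\ge1$ otherwise. The lower bound in (b) is Lemma 3. In (c), use $\rho\ge1$ when $k=0$, and Lemma 2 with $r\to\infty$ when $k\ge1$. □

The theorem also controls the first-stage decision. Suppose that $f^1\ge0$ and let $N_1\to\infty$. With probability one, every SAA solution $\hat x$ eventually minimizes $\mathbb E\hat f$. By (2) and the definition of $\rho$, it then satisfies $f(\hat x)\le\rho(K,N)\min_{X^1}f$.

## 4 Extension to dependent sampling

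Ta et al. (2021) allow inner samples to be shared between scenarios. The scenarios themselves can also be generated with *common random numbers*, so that the $i$-th child of every stage-$t$ node uses the same random input. For stagewise independent problems the tree then recombines, and the SAA can be solved in $O(TNK^2)$ operations. This saving has a price.

*Example 2* Use common random numbers in the construction of Lemma 2, with $q_j=1/2$ and $k=\lfloor m/(2N)\rfloor$. Now (11) holds with $n_j=N$, so $\mu\ge2^{Nk}\ge2k$ and $\mathbb E\hat C^1(o)\le2$. By (10), $C^1(o)=k+1$. Therefore

$$
\frac{C^1(o)}{\mathbb E\hat C^1(o)}\ge\frac{k+1}{2}\ge\frac{\log_2K}{4N}.
$$

For fixed $N\ge2$, this is exponentially larger than the worst case under independent sampling. ■

The bias can still be bounded uniformly in $T$. The next assumption covers both common and independent random numbers.

**Assumption 3** *Every node $u$ before stage $T$ has $N$ children. Given the scenarios at all children of the strict ancestors of $u$, the scenarios at the children of $u$ are i.i.d. with the conditional law determined by $\xi_u$.*

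We need to bound the gain from selecting martingale increments with hindsight. The proof combines the second-order inequality used by Cesa-Bianchi et al. (2007) with a reflected sum of the kind introduced by Page (1954).

**Lemma 4** *Let $(b_n)$ be a finite martingale difference sequence with $|b_n|\le1/2$. Let $I_n\in\{0,1\}$ be arbitrary random variables, and let $S$ be the number of maximal runs of ones in $(I_n)$. For every $A>0$,*

$$
\mathbb E\sum_nI_n(b_n-b_n^2)\le A\,\mathbb ES+\frac{1}{e^A-1}\,\mathbb E\sum_nb_n^2 .
$$

*Proof* Set $U_0=0$ and $U_n'=U_{n-1}+b_n-b_n^2$. Let $U_n$ be the projection of $U_n'$ on $[0,A]$, and let $O_n=(U_n'-A)^+$. Then $b_n-b_n^2\le U_n-U_{n-1}+O_n$. Summing over each run gives

$$
\sum_nI_n(b_n-b_n^2)\le AS+\sum_nO_n .
$$

The function $\psi(s)=e^s-s$ is convex and has its minimum at 0. Since $e^{b-b^2}\le1+b$ for $|b|\le1/2$,

$$
\psi(U_n)+(e^A-1)O_n\le\psi(U_n')\le\psi(U_{n-1})+(e^{U_{n-1}}-1)b_n+b_n^2 .
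$$

Summing and taking expectations gives $(e^A-1)\,\mathbb E\sum_nO_n\le\mathbb E\sum_nb_n^2$. □

**Theorem 2** *Suppose that Assumptions 1 to 3 hold. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive distances, $h=1+\lfloor\log_2(d_{\max}/d_{\min})\rfloor$, and $C^*=\max_xC^1(x)$. Then, for every $T$ and every $x\in X$,*

$$
0\le C^1(x)-\mathbb E\hat C^1(x)\le100\,h\,C^*\sqrt{\frac{\ln K}{N}} .
$$

*Proof* Each branch still has the true law, so (2) holds. For the upper bound we may assume that $ha\le1/100$ and $d_{\min}=1$.

*A martingale representation.* Choose a branch $u_1,\dots,u_T$ uniformly and independently of the tree. Write $Q_t$, $C_t$ and $e_t$ for the true functions at $\xi_{u_t}$. A *tree policy* is a sequence $z=(z_t)$ in $X$ such that $z_1=x$ and $z_t$ is determined by the whole tree and $u_t$. It need not be feasible. Define

$$
\Gamma(z)=\mathbb E\sum_{t=1}^{T-1}(Q_{t+1}-C_t)(z_t),\qquad
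\Lambda(z)=\mathbb E\sum_{t=2}^Td(z_{t-1},z_t).
$$

The first quantity is the expected value-function penalty of information relaxation duality (Brown et al., 2010). Rearranging gives

$$
C^1(x)+\Gamma(z)=\mathbb E\sum_{t=2}^T\big[Q_t(z_{t-1})-C_t(z_t)\big]\ge\mathbb E\sum_{t=2}^Te_t(z_t)-\Lambda(z).\tag{13}
$$

Let $z^0$ be an optimal SAA policy started from $x$. For this policy each bracket in (13) is at most the stage cost, so

$$
C^1(x)-\mathbb E\hat C^1(x)\le-\Gamma(z^0).\tag{14}
$$

*Coarse versions of the policy.* For $j=1,\dots,h$, let $z^j_t=z^0_t$ if $d(z^j_{t-1},z^0_t)\ge2^j$, and $z^j_t=z^j_{t-1}$ otherwise. For $0\le j\le h$ we then have $d(z_t^j,z^0_t)<2^j$. The triangle inequality and (2) give $\Lambda(z^j)\le\Lambda(z^0)\le C^*$. In particular, $z^j$ makes at most $2^{-j}C^*$ moves in expectation.

The policy $z^h$ never moves, so $\Gamma(z^h)=0$. With $\Gamma^*=\max_j|\Gamma(z^j)|$, (13) implies

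$$
\mathbb E\sum_{t=2}^Te_t(z^j_t)\le2C^*+\Gamma^* .\tag{15}
$$

*Variation at one scale.* Fix $0\le j<h$ and put $r=3\cdot2^j$, so that $d(z^j_t,z^{j+1}_t)\le r$. Consider a pair $p=(y,y')$ with $0<d(y,y')\le r$, and write $\nabla\phi=(\phi(y)-\phi(y'))/r$. For $t<T$, let $I_t$ be the indicator of $(z^j_t,z^{j+1}_t)=p$, and let $S_p$ count its runs of ones. Since $I_1=0$, each run starts with a move of one of the two policies. Hence

$$
\sum_p\mathbb ES_p\le4.5\,C^*/r .\tag{16}
$$

Let $b_{t,i}=\nabla(Q_v-C_t)$, where $v$ is the $i$-th child of $u_t$. Given the branch, these variables form a martingale difference sequence in lexicographic order, by Assumption 3. They are bounded by 2 in absolute value, and $\nabla C_t\in[-1,1]$ is known before $b_{t,1}$. Averaging over the choice of $u_{t+1}$ gives

$$
\Gamma(z^j)-\Gamma(z^{j+1})=\frac rN\sum_p\mathbb E\sum_{t,i}I_tb_{t,i},\tag{17}
$$

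where the dependence of $I_t$ and $b_{t,i}$ on $p$ is suppressed.

For $t\ge2$,

$$
(\nabla Q_t)^2-(\nabla C_t)^2\le2|\nabla e_t|\le\frac2r\big(e_t(y)+e_t(y')\big).\tag{18}
$$

Telescoping and using (7) and (18), we obtain

$$
\frac1N\mathbb E\sum_{t,i}b_{t,i}^2=\mathbb E\sum_{t<T}\big[(\nabla Q_{t+1})^2-(\nabla C_t)^2\big]\le\frac{4C^*}{r}.\tag{19}
$$

Similarly, define

$$
H_p=\frac1N\mathbb E\sum_{t,i}I_t\big(b_{t,i}^2+2b_{t,i}\nabla C_t\big)
=\mathbb E\sum_{t<T}I_t\big[(\nabla Q_{t+1})^2-(\nabla C_t)^2\big].
$$

Telescoping over one run leaves a boundary term of at most 1 and terms of the form (18). By (15) and (16),

$$
\sum_pH_p\le\frac{4.5\,C^*+4(2C^*+\Gamma^*)}{r}.\tag{20}
$$

*Bounding the gain.* For either sign, the variables $b'_{t,i}=a\,b_{t,i}(\pm1-8a\nabla C_t)$ are martingale differences. They satisfy $|b'_{t,i}|\le2a|b_{t,i}|\le1/2$ and

$$
b'_{t,i}-(b'_{t,i})^2\ge\pm a\,b_{t,i}-4a^2\big(b_{t,i}^2+2b_{t,i}\nabla C_t\big).
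$$

Apply Lemma 4 to them with $A=2\ln K=2Na^2$, divide by $Na$, and use (19). This gives

$$
\frac1N\Big|\mathbb E\sum_{t,i}I_tb_{t,i}\Big|\le4aH_p+2a\,\mathbb ES_p+\frac{16aC^*}{(K^2-1)r}.
$$

There are at most $K^2-1$ pairs $p$. Summing and using (16), (17) and (20), we find

$$
|\Gamma(z^j)-\Gamma(z^{j+1})|\le a\,(75C^*+16\Gamma^*).
$$

Since $\Gamma(z^h)=0$, it follows that $\Gamma^*\le ha(75C^*+16\Gamma^*)$. As $ha\le1/100$, we get $\Gamma^*\le100haC^*$, and (14) completes the proof. □

## 5 Extension to simulated constraints

We return to independent sampling and allow stage-dependent metrics. Suppose that $T_c$ of the stages carry constraints, each with at most $J$ components. At the other stages every decision is allowed.

At each constrained node $u$, we estimate $g^t(y,\xi_u)$ by an average $\hat g_u(y)$ of $M$ i.i.d. replications. Given $\xi_u$, these replications are independent of the rest of the tree and of the replications at other nodes. A single empty estimated feasible set would make the entire SAA infeasible, so we keep a fallback decision available.

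**Assumption 4** *A known decision $\bar x$ is feasible at every stage and in every scenario. For some $\sigma>0$, every component $Z$ of $G^t(y,\xi^t,w)-g^t(y,\xi^t)$ satisfies $\mathbb E_we^{sZ}\le e^{s^2\sigma^2/2}$ for all $s$, $t$, $y$ and $\xi^t$.*

In (P1), we now replace $Y_u$ by $\hat Y_u=\{\bar x\}\cup\{y:\hat g_u(y)\ge0\}$. For $\gamma\in\mathbb R$, let $C^1_\gamma$, $f_\gamma$ and $v^*_\gamma$ be the expected recourse cost, the objective and the optimal value of (P0) with feasible sets

$$
Y^t_\gamma(\xi^t)=\{\bar x\}\cup\{y:g^t(y,\xi^t)\ge\gamma\}
$$

at the constrained stages. If $\gamma>0$ and no constraint value lies in $[-\gamma,\gamma)$, then $f_{-\gamma}=f_\gamma=f$. We do not assume such a margin.

**Theorem 3** *Suppose that Assumptions 1 and 4 hold. Let $\gamma>0$, and put*

$$
\zeta=e^{-M\gamma^2/(2\sigma^2)},\qquad R=2\max_{t,x,y}d^t(x,y)+\sup_{t,\xi^t}\ell^t(\bar x,\xi^t).
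$$

*Then, for all $x\in X$,*

$$
C^1_{-\gamma}(x)-(8a+2K\zeta)\big(C^1_{-\gamma}(x)+\Delta\big)\ \le\ \mathbb E\hat C^1(x)\ \le\ C^1_\gamma(x)+T_cJ\zeta R .
$$

*Proof* For the lower bound we may assume $8a+2K\zeta<1$. Fix a node $u$ at a stage $t\ge2$ and condition on $\xi_u$. Define $s_y$ by (5) for all $y\in X$, taking $s_y=c_y$ and $\Delta^T=0$ at stage $T$. As before, $0\le s_y\le b_y:=2(c_y+\Delta^t)$. Let $\mu_y$ be the mean of $s_y$.

Write $Y=Y^t_{-\gamma}(\xi_u)$. Each $y\notin Y$ is accepted with probability at most $\zeta$. So the event $\hat Y_u\subseteq Y$ has probability at least $1-K\zeta$, and it is independent of $(\bar s_y)$. Since $\bar s_y\ge0$, Lemma 1 gives

$$
\mathbb E\min_{y\in\hat Y_u}\bar s_y\ge(1-K\zeta)\,\mathbb E\min_{y\in Y}\bar s_y\ge\min_{y\in Y}\big(\mu_y-(4a+K\zeta)b_y\big).
$$

Thus (6) holds with $Y$ in place of $Y_u$ and $8a+2K\zeta$ in place of $8a$. The same induction proves the lower bound.

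For the upper bound, apply on the tree an optimal policy for the sets $Y^t_\gamma$, viewed as a function of the information. At any node where its decision is rejected, substitute $\bar x$ at that node only. Along a fixed branch, the expected number of substitutions is at most $T_cJ\zeta$. Each affects at most two moves and one operating cost, and so adds at most $R$. □

**Corollary 1 (Sample size estimates)** *In the setting of Theorem 3, let $\varepsilon,\beta\in(0,1)$ and*

$$
N_1\ge\frac{2}{\varepsilon^2}\ln\frac K\beta,\qquad
N\ge\frac{256}{\varepsilon^2}\ln K,\qquad
M\ge\frac{2\sigma^2}{\gamma^2}\ln\frac{4\max\{K,T_cJ\}}{\varepsilon}.
$$

*With probability at least $1-\beta$, every first-stage SAA solution $\hat x$ satisfies*

$$
f_{-\gamma}(\hat x)\le v^*_\gamma+\varepsilon\big(C^1_{-\gamma}(\hat x)+\Delta+R\big).
$$

*Proof* Let $x'$ minimize $f_\gamma$ on $X^1$, and let $\bar f=\mathbb E\hat f$. For each $x$, the difference $\hat C^1(x)-\hat C^1(x')$ is an average of $N_1$ i.i.d. variables in $[-R/2,R/2]$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,

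$$
\bar f(x)-\bar f(x')\le\hat f(x)-\hat f(x')+\varepsilon R/2\qquad\text{for all }x\in X^1 .
$$

On this event, $\bar f(\hat x)\le\bar f(x')+\varepsilon R/2$. The sample sizes give $8a+2K\zeta\le\varepsilon$ and $T_cJ\zeta\le\varepsilon/4$. Apply the lower bound of Theorem 3 at $\hat x$ and its upper bound at $x'$. □

The horizon enters these sample sizes only through $\ln T_c$ in $M$. That term cannot be removed.

*Example 3* Let $X=\{0,1,2\}$, $d(x,y)=|x-y|$, $\ell^t(y)=y$ and $\bar x=2$. At every stage $t\ge2$, take $G^t=\gamma+\sigma w$ with $w$ standard normal. Then $C^1_\gamma(0)=0$. Every node with a negative constraint estimate must use $\bar x$, so

$$
\mathbb E\hat C^1(0)\ge2(T-1)\,\mathbb P\big[w<-\gamma\sqrt M/\sigma\big].
$$

Let $T\to\infty$ with $M\sim c\,\sigma^2\gamma^{-2}\ln T$. The expected SAA cost tends to infinity if $c<2$. By Theorem 3, it tends to zero if $c>2$. ■

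## 6 Illustration with a staffing optimization problem

We extend the two-stage call center model of Ta et al. (2021) to any number of forecast updates. There are $I$ agent groups and $X=\prod_{i=1}^I\{0,\dots,\bar x_i\}$, where the full staffing $\bar x$ meets the service requirements in every scenario. At stage $t$, an added agent of group $i$ costs $c_i^{t,+}$, and a removed agent returns $c_i^{t,-}$, with $0\le c_i^{t,-}<c_i^{t,+}$. Later changes are less favorable: $c_i^{t,+}$ is nondecreasing in $t$ and $c_i^{t,-}$ is nonincreasing.

The $J$ chance constraints on service levels are imposed at the last stage, so $T_c=1$. Their simulation outputs are indicators minus constants, so Assumption 4 holds with $\sigma=1/2$.

To put the costs in the form (1), define

$$
m^t=\frac{c^{t,+}+c^{t,-}}2,\qquad m^{T+1}=0,\qquad
d^t(x,y)=\sum_i\frac{c_i^{t,+}-c_i^{t,-}}2\,|y_i-x_i| .
$$

Changing $x$ to $y$ at stage $t$ costs $d^t(x,y)+m^t\cdot(y-x)$. Along every sequence of decisions,

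$$
\sum_{t=2}^Tm^t\cdot(x^t-x^{t-1})=-m^2\cdot x^1+\sum_{t=2}^T(m^t-m^{t+1})\cdot x^t .
$$

Let $\ell^t(y)$ be $(m^t-m^{t+1})\cdot y$ minus its minimum over $X$. Absorb these minima and the term $-m^2\cdot x^1$ into $f^1$. The true and sampled objectives are unchanged, and Assumption 1 holds whenever $K\ge3$.

Let $B=c^{T,+}\cdot\bar x$ be the cost of hiring the full staff at the last stage. Monotonicity of the prices gives

$$
\max_{t,x,y}d^t(x,y)\le B/2,\qquad \Delta\le B/2,\qquad
\sum_{t=2}^{T-1}|m_i^t-m_i^{t+1}|\le\frac{c_i^{T,+}-c_i^{T,-}}2 .
$$

The last inequality implies $\sum_{t=2}^T\max_y\ell^t(y)\le B$. Hence $R\le2B$, and moving to $\bar x$ at stage 2 shows that $C^1_{-\gamma}\le3B/2$. Corollary 1 therefore gives

$$
\mathbb P\big[f_{-\gamma}(\hat x)\le v^*_\gamma+4\varepsilon B\big]\ge1-\beta .
$$

Here $\gamma$ is a tolerance on the probabilities in the chance constraints, and $\ln K=\sum_i\ln(1+\bar x_i)$. Neither the error term nor the required values of $N_1$, $N$ and $M$ depend on the number of updates or on the law of the forecasts.

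## 7 Conclusion

When the cost of changing a decision is a fixed metric, the relative bias of the SAA does not accumulate over the stages. Under independent sampling with $N\ge2$, we determined the worst ratio of true to expected sampled cost up to an additive constant, together with its exact rate of convergence to one. Common random numbers can make this ratio exponentially larger, but they also admit a horizon-free bias bound.

These results concern sample sizes per node. An independently sampled tree still has exponentially many nodes, and we obtain a polynomial-size approximation only in the stagewise independent case of Section 4. We do not know whether the factor $h$ in Theorem 2 is necessary. It would also be useful to determine which constraints linking consecutive decisions, such as limits on hiring per stage, preserve a horizon-free bound.
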